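# When Optimal Partitions Are Intervals: Neyman Allocation and Connections to Modes and Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical theory of optimal stratification assumes that the strata are intervals. This costs nothing under squared loss, but it is a real restriction under Neyman allocation. This article optimizes over all measurable partitions of a distribution with finite variance. For monotone and U-shaped densities, every optimal partition is shown to consist of intervals. This holds for any number of cells and for a class of criteria that includes Neyman allocation. For a log-concave density under Neyman allocation, and any number of cells above a threshold depending on the density, at most one cell fails to be an interval, and such a cell is the union of the two tails. In that range, symmetric densities such as the normal have a unique optimum, made of intervals, while no interval partition is optimal for the Gumbel distribution.

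**Key words and phrases:** Hazard rate, log-concavity, nested partition, Neyman allocation, optimal stratification.

## 1. Partitioning Without the Interval Restriction

Dividing a distribution into homogeneous classes is a basic problem in sampling, coding and manufacturing. Let $X$ have a density $f$ on an interval $(x_-,x_+)$, a CDF $F$, and finite variance. For a set $A$, write $p_A$ for its probability, $\mu_A$ and $\sigma_A$ for the conditional mean and standard deviation, and $\mathrm E_A$ for conditional expectation. The problem is to minimize

$$\sum_{m=1}^M c(A_m),\qquad c(A)=p_A\,\psi(\sigma_A), \tag{1}$$

over **all measurable partitions** $A_1,\dots,A_M$. Null sets are ignored and have cost zero.

We call $\psi$ *admissible* if it is continuous on $[0,\infty)$, has a continuous positive derivative on $(0,\infty)$, and

$$\psi'(\sigma)/\sigma\ \text{ is nonincreasing},\qquad \sigma^2\psi'(\sigma)\ \text{ is nondecreasing}. \tag{2}$$

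The first condition says that $\phi(v)=\psi(\sqrt v)$ is concave. The second says that $\psi(1/y)$ is convex in $y$. All powers $\sigma^\beta$ with $0<\beta\le2$ are admissible. We assume throughout that $\psi$ is admissible.

We begin with necessary conditions. Associate with $A$ the parabola

$$q_A(x)=\phi(\sigma_A^2)+\phi'(\sigma_A^2)\{(x-\mu_A)^2-\sigma_A^2\}.$$

Concavity of $\phi$ gives

$$c(B)\le\int_Bq_Af. \tag{3}$$

Equality holds for $B=A$, and the inequality is strict if $\mu_B\ne\mu_A$. Thus splitting a cell never raises the cost, and it lowers the cost if the two parts have different means.

**Proposition 1.**
(I) *An optimal partition exists. Every optimal partition has $M$ cells of positive probability, and each cell is the set on which its parabola is lowest. Each cell is therefore a finite union of intervals.*

(II) *Call the maximal intervals of a cell its pieces, and the intervals between consecutive pieces its gaps. If, in an optimal partition, a cell $D$ meets a gap of a cell $C$, then $D$ lies in that gap and $\sigma_D<\sigma_C$.*

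**Proof.** Allow randomized cells with densities $g_mf$, where $g_m\ge0$ and $\sum g_m=1$. These form a weak-star compact set, on which the moments of orders $0,1,2$ are continuous. The cost is also continuous, including at empty cells, because $|\phi|$ grows at most linearly and $\mathrm EX^2<\infty$. Hence a minimizer exists.

No cell of a minimizer is empty, since another cell could then be split. No two cells have the same parabola, since by (3) they could be merged at no cost before splitting a cell. Distinct parabolas agree at no more than two points. By (3), assigning each point to the lowest parabola strictly reduces the cost unless this is already the assignment almost everywhere. This proves (I).

In (II), $q_D-q_C$ is positive at points of both adjoining pieces and negative somewhere between them. It is therefore strictly convex, and its negative set lies between those points. Strict convexity means that $\phi'(\sigma_D^2)>\phi'(\sigma_C^2)$, so $\sigma_D<\sigma_C$. ∎

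If some cell is not an interval, we call such a cell with the least standard deviation *innermost*. By (II), all cells in its gaps are intervals.

Under squared loss, $\psi(\sigma)=\sigma^2$, the parabolas have equal curvature and gaps cannot occur. Mease and Nair (2006), following Trushkin (1982), proved uniqueness of the optimal interval partition for this and other convex losses when $f$ is log-concave. When $\phi$ is strictly concave, a question arises before that of uniqueness: is the optimum an interval partition at all?

In this article we show that it is, for every $M$, whenever $f$ is monotone or U-shaped (Section 4). We then determine what can happen for log-concave densities under Neyman allocation when $M$ is large (Section 5). Section 6 compares the conclusions for standard distributions.

## 2. Some Applications

**A. Stratified sampling**

Under Neyman's (1934) allocation of $n$ observations, the stratified mean has variance $(\sum p_m\sigma_m)^2/n$, ignoring the finite population correction. Minimizing this is (1) with $\psi(\sigma)=\sigma$. The classical treatment assumes intervals and equates adjacent parabolas at each cut point (Dalenius (1950), Cochran (1977)).

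An allocation proportional to $p_m\sigma_m^\gamma$, $0<\gamma<2$, gives variance $(\sum p_m\sigma_m^\gamma)(\sum p_m\sigma_m^{2-\gamma})/n$. Since $2\sqrt{ab}=\min_{t>0}(ta+b/t)$, any partition minimizing this variance also minimizes (1) for an admissible function of the form $t\sigma^\gamma+\sigma^{2-\gamma}/t$.

**B. Stratification on an auxiliary variable**

Suppose the survey variable is $X$ plus independent noise of variance $\tau^2$. Neyman allocation then leads to the admissible function $\psi(\sigma)=(\sigma^2+\tau^2)^{1/2}$.

**C. Clustering with unequal variances**

Fitting a separate normal density to each class leads to the criterion $\sum p_m\log\sigma_m^2$. Its regularized form, $\psi(\sigma)=\log(\sigma^2+\tau^2)$ with $\tau>0$, is admissible.

## 3. Truncated Moments, Hazard Rates and Convexity

We now develop three tools. Let $Q$ be the left-continuous quantile function, extended by limits to $0$ and $1$. The *window* $(u,w)$ is the part of the distribution between probability levels $u$ and $w$. It *leans left* if its mean is at most $\{Q(u)+Q(w)\}/2$.

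We say that $f$ has *no peak* if, for some $\theta\in[x_-,x_+]$, it is nonincreasing to the left of $\theta$ and nondecreasing to the right. The density may vanish on an interval around $\theta$.

**Lemma 1.** *Suppose $f$ has no peak. Every window with $w\le F(\theta)$ leans left. If $(u_1,u_2)$ leans left, with $u_1<F(\theta)$ and $u_2<1$, then every window $(u,w)$ with $u\le u_1$ and $w\le u_2$ leans left, and its mean and standard deviation satisfy*

$$\mu-Q(u)\le\sqrt3\,\sigma. \tag{4}$$

**Proof.** Put $k_{ab}(x)=(x-a)(b-x)$ on $[a,b]$, and zero elsewhere. A bounded window with endpoints $a,b$ leans left exactly when

$$G(a,b)=\int_a^b(a+b-2x)f(x)\,dx=\int k_{ab}\,d(-f)\ge0.$$

This is immediate if $b\le\theta$. Otherwise we have endpoints $a'\le a<\theta<b'\le b$ with $G(a,b)\ge0$. The ratio $k_{a'b'}/k_{ab}$ is nonincreasing on $(a,b)$. If $\kappa$ is its value at $\theta$, then $k_{a'b'}-\kappa k_{ab}$ is nonnegative to the left of $\theta$ and nonpositive to the right. The measure $d(-f)$ has the same signs, so $G(a',b')\ge\kappa G(a,b)\ge0$.

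For (4), let the window have endpoints $a,b$. Let $g$ be constant on $[a,2\mu-a]\subset[a,b]$ and zero elsewhere, with the same mass as the window. It also has the same mean. Since $f$ has no peak, $\{f<g\}$ is an interval. If it is null, then $f=g$ almost everywhere on the window. Otherwise, with $y,y'$ its endpoints,

$$\int_a^b(x-y)(x-y')(f-g)\,dx\ge0.$$

In either case $\sigma^2\ge(\mu-a)^2/3$. ∎

A log-concave density has a nondecreasing hazard rate $\lambda=f/(1-F)$. Its mean residual life $e(t)=\mathrm E[X-t\mid X>t]$ is therefore nonincreasing (Shaked and Shanthikumar (1994)). Let $s(t)$ be the residual standard deviation, and put $S=s^2+e^2$ and $H=S/s$.

**Proposition 2.** *If $f$ is log-concave, then $s\le e$, the function $s$ is nonincreasing, and for $t<t'$,*

$$\{s(t)-s(t')\}^3\le3(t'-t)^2\{H(t)-H(t')\}. \tag{5}$$

**Proof.** Differentiation gives

$$e'=\lambda e-1,\qquad (s^2)'=\lambda(s^2-e^2),\qquad -H'=\frac{2e}{s^3}\Big(s^2-\frac{\lambda S^2}{4e}\Big).$$

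In particular, $\lambda e\le1$. Fix $t$ and let $\bar G(x)=P(X>x\mid X>t)$. Integrals below run over $x>t$, and functions without arguments are evaluated at $t$. Integrating the second identity gives the familiar formula $s^2=\int e(x)^2\lambda(x)\bar G(x)\,dx$ (Hall and Wellner (1981)). Hence $s\le e$ and $s'\le0$.

Put $\bar e=S/(2e)$ and $\delta=e-\bar e\in[0,e/2]$. Since $\int\bar G=e$ and $\int e(x)\bar G(x)\,dx=S/2$, monotonicity of the hazard rate yields

$$s^2-\frac{\lambda S^2}{4e}\ge\lambda\int\{e(x)-\bar e\}^2\bar G(x)\,dx.$$

On $[t,t+\delta]$ we have $e(x)-\bar e\ge\delta-(x-t)$. Also $e\,\bar G(x)\ge e(x)\bar G(x)\ge e-(x-t)$, so $\bar G(x)\ge1/2$ there. The last integral is thus at least $\delta^3/6$. Since $|s'|=\lambda e\delta/s$,

$$-H'\ge\frac{\lambda e\delta^3}{3s^3}\ge\frac{|s'|^3}{3}.$$

Hölder's inequality gives (5). ∎

**Proposition 3.** *Let $f$ be log-concave and $\psi(\sigma)=\sigma$. The cost $c(u,w)$ of a window is convex on $0<u<w<1$. The cost of an interval partition is strictly convex in the probability levels of its cut points.*

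**Proof.** The function $I=f\circ Q$ is concave, since $I'=(\log f)'\circ Q$. Put $\Lambda(u)=\int_0^uQ$, $u_\tau=(1-\tau)u+\tau w$, and

$$J_\tau(u,w)=(1-\tau)\Lambda(u)+\tau\Lambda(w)-\Lambda(u_\tau).$$

The second derivative of $J_\tau$ in direction $(\alpha,\beta)$ is

$$\frac{(1-\tau)\alpha^2}{I(u)}+\frac{\tau\beta^2}{I(w)}-\frac{\{(1-\tau)\alpha+\tau\beta\}^2}{I(u_\tau)}\ge0, \tag{6}$$

by the Cauchy–Schwarz inequality and concavity of $I$. This is the convexity criterion for Jensen differences of Burbea and Rao (1982). It also holds when $u=0$ or $w=1$ is fixed and the corresponding term is omitted.

As a function of $\tau$, $-\partial_\tau J_\tau=(w-u)\{Q(u_\tau)-\mu\}$ is strictly increasing and has $L_2(0,1)$ norm $c(u,w)$. Integration by parts therefore gives

$$c(u,w)=\max\Big\{\int_0^1J_\tau(u,w)\,d\xi(\tau):\ \xi\text{ nondecreasing},\ \|\xi\|_2\le1\Big\}.$$

This proves convexity, including for the two end cells.

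Suppose the total cost is affine on a nontrivial segment of cut vectors. Then so is each cell's cost. Taking the maximizing $\xi$ at the midpoint shows that, for each cell, (6) vanishes along the segment for some $\tau\in(0,1)$.

For an interior cell with a moving endpoint, equality forces $\alpha/I(u)=\beta/I(w)$ and makes $I$ affine on the cell. Hence all cut points move. For an end cell, equality makes $I$ affine with limit zero at the outer endpoint. Cells at nearby points of the segment overlap, so $I$ is affine on $(0,1)$ and vanishes at both ends. This contradicts $I>0$. ∎

Convexity on the probability scale is studied for one cut point under squared loss by Nistor and Popescu (2026).

## 4. Optimality of Interval Partitions

We can now establish the first main result.

**Theorem 1.** *If $f$ has no peak and has finite variance, then for every admissible $\psi$ and every $M$, every optimal partition consists of intervals.*

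**Proof.** Suppose not, and let $C$ be innermost. On the probability scale, let $L=(u_0,u_1)$ be its first piece and $J=(u_1,u_2)$ the following cell. Put $R=C\setminus L$.

After a reflection if necessary, we may assume that $u_1<F(\theta)$ and that $J$ leans left. Indeed, this holds if $u_2\le F(\theta)$. It holds after reflection if the cell preceding the last piece of $C$ starts at or above $F(\theta)$. In the remaining case these two cells coincide and contain $F(\theta)$ in their interior, and one of the two orientations leans left.

Write $W(A)=p_A\sigma_A^2$. Lemma 1 has the following consequences for windows with $u\le u_1$ and $w\le u_2$.

(a) Sliding a window to the right at fixed mass does not decrease $W$. The derivative is $\{Q(w)-\mu\}^2-\{\mu-Q(u)\}^2\ge0$.

(b) Adding equal masses at both ends does not decrease the mean. The derivative is $\{Q(u)+Q(w)-2\mu\}/p\ge0$.

(c) Extending a window to the left does not decrease $p/\sigma$. Indeed, (4) gives $dW/dp\le3W/p$.

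In addition, $Q$ is convex on $L$. For $\tau>\tau'$, the ratio $\{Q(u_0+p\tau)-Q(u_0+p\tau')\}/p$ is therefore nondecreasing in $p\le p_L$. Expressing the variance through pairwise differences gives a fourth fact.

(d) Shortening $L$ from the right does not decrease $p/\sigma$.

For disjoint sets,

$$W(A\cup B)=W(A)+W(B)+\frac{p_Ap_B}{p_A+p_B}(\mu_A-\mu_B)^2. \tag{7}$$

Thus the cost of attaching $R$ to $A$, namely $\Phi(A)=c(A\cup R)-c(A)$, depends only on $(p_A,\mu_A,\sigma_A)$. It has three monotonicity properties.

- It is strictly decreasing in $\mu_A<\mu_R$.
- It is nondecreasing in $p_A$, since splitting off a randomized fraction of $A$ cannot raise the cost.
- It is nonincreasing in $\sigma_A$ while $\sigma_A\le\sigma_{A\cup R}$, since its derivative in $\sigma_A^2$ is $p_A\{\phi'(\sigma_{A\cup R}^2)-\phi'(\sigma_A^2)\}$.

We now replace $C$ and $J$ by two cells of smaller total cost.

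*Case 1: $p_L\le p_J$.* Let $E$ be the rightmost part of $J$ of mass $p_L$, and put $B=J\setminus E$. The new cells are $L\cup B$ and $E\cup R$. By (a), $\delta=W(J)-W(L\cup B)\ge0$. If $B$ is not null, (b) gives $\mu_E-\mu_B\ge\mu_B-\mu_L$. Whether or not $B$ is null, (7) yields

$$\delta\ge W(E)-W(L)>W(E\cup R)-W(C).$$

The new cells have the masses of $J$ and $C$, respectively. By concavity of $\phi$, the change in cost is strictly less than $\delta\{\phi'(\sigma_C^2)-\phi'(\sigma_J^2)\}$. This is nonpositive because $\sigma_J<\sigma_C$.

*Case 2: $p_L>p_J$ and $\sigma_L\le\sigma_J$.* Starting from the parameters of $L$, raise the standard deviation to $\sigma_J$. During this step the standard deviation of the union with $R$ stays at least $\sigma_C>\sigma_J$. Next lower the mass to $p_J$, and then raise the mean to $\mu_J$. We obtain $\Phi(J)<\Phi(L)$, so the cells $L$ and $J\cup R$ are cheaper.

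*Case 3: $p_L>p_J$ and $\sigma_L>\sigma_J$.* By (a), the window $(u_2-p_L,u_2)$ has standard deviation at least $\sigma_L$. By continuity there is $t\in[u_2-p_L,u_1)$ such that $L'=(t,u_2)$ has standard deviation exactly $\sigma_L$. Put $J'=(u_0,t)$. Since $p_{L'}\le p_L$ and $\mu_L<\mu_{L'}<\mu_R$, we have $\Phi(L')<\Phi(L)$.

By (c) and (d),

$$\frac{p_{J'}}{\sigma_{J'}}+\frac{p_{L'}}{\sigma_L}\ge\frac{p_L}{\sigma_L}+\frac{p_J}{\sigma_J}.$$

With $\rho=p_J/p_{J'}\le1$, this reads $1/\sigma_{J'}\ge(1-\rho)/\sigma_L+\rho/\sigma_J$. As $\psi(1/y)$ is decreasing and convex,

$$\psi(\sigma_{J'})\le(1-\rho)\psi(\sigma_L)+\rho\psi(\sigma_J).$$

Equivalently, $c(J')+c(L')\le c(J)+c(L)$. Hence the cells $J'$ and $L'\cup R$ are cheaper.

Each case contradicts optimality. ∎

The shape of optimal classes has been discussed before. Fisher (1958) proved contiguity under squared loss, and Xu (2026) treats squared loss with prescribed cell probabilities. Neither result needs a shape condition. For other clustering criteria, Boros and Hwang (1996) study the optimality of nested partitions, and Proposition 1 is a standard conclusion of that kind. It leaves open whether one cell actually surrounds another. We know of no earlier result excluding this under Neyman allocation for a nonparametric class of densities.

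The conclusion of Theorem 1 fails near any nondegenerate peak. Suppose $f$ is twice differentiable at $\theta$, with $f'(\theta)=0$ and $f''(\theta)=-2\kappa f(\theta)<0$. Restrict the distribution to $[\theta-h,\theta+h]$ and take $M=2$. Uniformly over subintervals with center $\theta+hy$ and half-length $h\ell$,

$$p/\sigma=\sqrt{12}\,f(\theta)\{1-\kappa h^2(y^2+\ell^2/5)+o(h^2)\}.$$

For a cut at $\theta+ht$, the two values of $y^2+\ell^2/5$ sum to $3(1+t^2)/5$. For a vanishingly short central cell and its complement, the corresponding total tends to $1/5$. Thus, for small $h$, some nested partition has $\sum p/\sigma$ strictly above the supremum over interval partitions. No interval partition is then optimal for the admissible function $\psi(\sigma)=-1/(\sigma+\epsilon)$, once $\epsilon$ is small.

## 5. Neyman Allocation for Log-Concave Densities

From now on $\psi(\sigma)=\sigma$. In this case

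$$q_A(x)=\frac{\mathrm E_A(X-x)^2}{2\sigma_A}\ge\max\{\sigma_A/2,\ |x-\mu_A|\}, \tag{8}$$

and

$$c(A)^2=\frac12\int_A\int_A(x-x')^2f(x)f(x')\,dx\,dx'. \tag{9}$$

Formula (9) shows that $c$ increases with the set and with the density. It also shows that every cost is unchanged by the *inversion with pole $x^*$*,

$$y=-1/(x-x^*),\qquad \tilde f(y)=(x-x^*)^4f(x). \tag{10}$$

The new density has finite mass and second moment, and its normalization is immaterial. Inversion joins the two tails at a valley, which allows Theorem 1 to be used for peaked densities.

**Theorem 2.** *Let $f$ be log-concave and $\psi(\sigma)=\sigma$. There is an $M_0$, depending on $f$, such that the following hold for $M\ge M_0$.*

(I) *Every optimal partition consists either of $M$ intervals, or of $M-1$ intervals and one two-tail cell $(x_-,a)\cup(b,x_+)$.*

(II) *If $f$ is symmetric, or has a positive limit at an end of its support, the optimal partition is unique and consists of intervals.*

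(III) *If the support is the whole line and the limits of $|(\log f)'|$ at $-\infty$ and $+\infty$ differ, every optimal partition has a two-tail cell. One of these limits may be infinite.*

**Proof.** Uniqueness among interval partitions follows from Proposition 3, so only the form of the cells is at issue. Theorem 1 covers monotone $f$. Assume, then, that $f$ has an interior mode $\theta$, and extend $f$ continuously to any finite endpoint of its support.

Consider optimal partitions along a sequence $M\to\infty$. Their costs tend to zero, since the optimal cost is at most the square root of the optimal squared loss. Let $K_\epsilon=\{f\ge\epsilon\}$, a compact interval. By (9), a cell containing an interval of length $h$ in $K_\epsilon$ costs at least $\epsilon h^2/\sqrt{12}$. Applying this with $\epsilon/2$ shows that all pieces meeting $K_\epsilon$ have length $o(1)$. Interval cells meeting $K_\epsilon$ are therefore asymptotically uniform. Such a cell of length $h$ near $x$ satisfies

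$$\sigma\sim h/\sqrt{12},\qquad c\sim f(x)h^2/\sqrt{12},\qquad q\sim h/\sqrt3\ \text{ at its endpoints}. \tag{11}$$

In Steps 1–5, suppose each partition in the sequence has an innermost cell $C$. We use the fact that any subcollection of optimal cells is optimal for the distribution restricted to their union.

*Step 1: $C$ surrounds the mode and is not short.* By Proposition 1, the convex hull of $C$ is a union of cells. By Theorem 1, $f$ is not monotone on this hull, so the hull contains $\theta$ in its interior.

Since $\log f$ is Lipschitz near $\theta$, there is a fixed $\eta>0$ such that $(\theta+2\eta-x)^4f(x)$ decreases on $(\theta-\eta,\theta+\eta)$. If the hull were shorter than $\eta$, inversion with pole $\theta+2\eta$ would contradict Theorem 1. Its length is thus at least $\eta$.

*Step 2: $C$ eventually avoids every $K_\epsilon$.* Suppose, along a subsequence, that a piece of $C$ meets $K_\epsilon$. It has an endpoint $x$ bordering a gap. The adjoining cell $J$ is an interval of length $h\to0$, and $q_C(x)=q_J(x)$. By (8) and (11), eventually $\sigma_C\le2h$, and the piece lies within $o(1)$ of $\mu_C$.

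Put $\epsilon'=\epsilon/2000$. The same argument places all of $C\cap K_{\epsilon'}$ within $o(1)$ of $\mu_C$. By Step 1, $C$ also has mass outside $K_{\epsilon'}$. Consequently, on one side of the mode, the interval where $\epsilon'<f<3\epsilon'$ lies in a gap of $C$.

Choose two adjacent cells inside that interval. Their standard deviations are below $\sigma_C$, so eventually their lengths are at most $7h$. Merging them raises the cost by at most $3\epsilon'(14h)^2/\sqrt{12}$. By (11), halving $J$ eventually saves at least $\epsilon h^2/(3\sqrt{12})$, which is larger. This contradicts optimality.

*Step 3: $C$ consists of the two tails.* By Steps 1 and 2, $C$ has a gap $(a,b)$ that eventually contains any given $K_\epsilon$. This is impossible if $f$ has a positive limit at an endpoint, which proves that case of (II).

Otherwise, $(x-\theta)^4f(x)$ is log-concave on each side of $\theta$ and has an interior maximum on each side. Eventually it is nondecreasing on $(x_-,a)$ and nonincreasing on $(b,x_+)$. The complement of the gap is a union of cells. Inversion with pole $\theta$ turns the density on that complement into one with no peak, and the image of $C$ contains both ends of its support. By Theorem 1, $C$ is the entire complement. This proves (I).

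*Step 4: comparison of the tails when $f$ is symmetric.* Write $C=L\cup R$, with $L=(x_-,a)$ and $R=(b,x_+)$. By reflection, assume $\mu_C\le(a+b)/2$. Let $D=(a',b)$ be the last interval cell. Pieces meeting any $K_\epsilon$ are short, so $a'\to x_+$.

We have $\sigma_D^2\le S(a')\le2e(\theta)^2$, and $\sigma_D\to0$ if the support is bounded. In either case

$$N=(\mu_D-a)/\sigma_D\to\infty. \tag{12}$$

Rescale location, scale and mass so that $\mu_D=0$ and $\sigma_D=p_D=1$. Then $a=-N$, and (8) gives $1+b^2=2q_D(b)=2q_C(b)\ge b+N$. Hence $b\to\infty$ and $N\le b^2$.

The density is nonincreasing beyond $a'$, so (4) gives $a'\ge-\sqrt3$. By Chebyshev's inequality, $(a',2)$ has mass at least $3/4$. Hence $f(a')\ge1/5$, whereas $f(10)\le1/10$ once $b>10$. Log-concavity now gives $(\log f)'\le-(\log2)/12$ beyond $10$.

Call a quantity *negligible* if it is $O(b^{-k})$ for every $k$. The last bound shows that $\mathrm E_R(X-b)^2=O(1)$ and that $\int_Rx^jf$ is negligible for $j\le2$. In particular, $s(a')-1$ and $H(a')-2q_D(a')$ are negligible. We claim that

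$$\sigma_L\le1+O(1/b),\qquad a-\mu_L=O(1). \tag{13}$$

Let $t$ be the mirror image of $a$. Then $\sigma_L=s(t)$ and $a-\mu_L=e(t)$. If $t\ge a'$, the claim follows from the monotonicity of $s$ and $e$.

Suppose $t<a'$. Regard the cost of the $M-2$ cells between $a$ and $a'$ as a function of the probability levels of all their endpoints. It is convex by Proposition 3, and its gradient is

$$(-q_C(a),0,\dots,0,q_D(a')).$$

Reflecting these cells preserves their cost and lowers both outer probability levels by the same positive amount. The supporting hyperplane inequality therefore gives $q_C(a)\le q_D(a')\le2$.

By (8), $\sigma_C\le4$ and $|\mu_C+N|\le2$. Also $p_L\ge1$ and $\sigma_L\ge s(a')$. Removing $R$ from $C$ thus changes its mean, its standard deviation and the value $q_C(a)$ negligibly. It follows that $H(t)$ exceeds $H(a')$ by at most a negligible amount. Since $a'-t\le N\le b^2$, inequality (5) shows that $s(t)-s(a')$ is negligible. Finally, $e(t)\le H(t)/2=O(1)$. This proves (13).

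*Step 5: moving the right tail.* Put $\pi=p_R/p_C$ and $\Delta=\mu_R-\mu_L=b+N+O(1)$. The assumption on $\mu_C$ gives $\pi\le1/2+o(1)$. By (8) and (13), the equality $q_C(b)=q_D(b)$ becomes

$$\sigma_C(1+b^2)=(1-\pi)\Delta^2\{1+O(1/b)\}. \tag{14}$$

Transfer $R$ from $C$ to $D$. By (3), the cost of $D$ rises by at most

$$\int_Rq_Df=\tfrac12p_Rb^2\{1+O(1/b)\}.$$

By (7), $c(C)^2-c(L)^2\ge p_Lp_R\Delta^2$. Together with (14), this gives a saving of

$$c(C)-c(L)\ge\frac{p_R(1-\pi)\Delta^2}{\sigma_C+\sigma_L}=p_Rb^2\,\frac{\sigma_C}{\sigma_C+\sigma_L}\{1+O(1/b)\}.$$

Optimality and (13) force $\sigma_C\le1+O(1/b)$. Since $\pi(1-\pi)\Delta^2\le\sigma_C^2$, we obtain $\pi=O(b^{-2})$. Now (14) gives $\Delta\le b+O(1)$, so $N=O(1)$. This contradicts (12) and completes (II).

*Step 6: unequal tail rates.* Suppose an interval partition of the whole line is optimal. The parabola of its first cell is lowest near $-\infty$, and that of its last cell is lowest near $+\infty$. Their leading coefficients must agree, so the two cells have equal standard deviations.

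As $M\to\infty$, these unbounded cells leave every $K_\epsilon$. The hazard rate increases to $\lambda_+=\lim_{x\to\infty}|(\log f)'(x)|$, so $s(t)\to1/\lambda_+$, with $1/\infty=0$. The same holds on the left with its rate $\lambda_-$. If $\lambda_-\ne\lambda_+$, the two standard deviations are eventually unequal. Part (III) now follows from (I). ∎

## 6. Comparisons Among Standard Distributions

Gamma densities with shape above one, and beta densities with both shapes above one, are settled by a short addition to Theorem 2. Suppose two-tail cells $C$ occur along a sequence $M\to\infty$. The interval cell adjoining $a$ approaches an endpoint where $f$ is comparable to a power of the distance. Its length tends to zero and is at most a constant times its standard deviation. Hence $q_C(a)\to0$, and $\sigma_C\to0$ by (8).

For the beta density, the same argument gives $q_C(b)\to0$. For the gamma density, $\log f$ is Lipschitz in the right tail. Thus $\sigma_D<\sigma_C\to0$ forces the last interval cell $D$ to be short and asymptotically uniform, and again $q_C(b)\to0$. Both cases contradict $q_C(a)+q_C(b)\ge b-a$.

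Table 1 collects the conclusions. Uniqueness refers to all measurable partitions.

**Table 1.** Optimal partitions under Neyman allocation.

| Distribution | Optimal cells | Range of $M$ |
|---|---|---|
| Uniform, exponential, half-normal | Intervals, unique | All |
| Decreasing hazard rate and finite variance, including Pareto, and gamma or Weibull with shape below one | Intervals | All |
| Beta with at least one shape at most one | Intervals | All |
| Normal, logistic, Laplace, remaining gamma and beta | Intervals, unique | Sufficiently large |
| The truncated normal and Weibull examples of Mease and Nair (2006) | Intervals, unique | Sufficiently large |
| Gumbel, asymmetric Laplace | $M-1$ intervals and one two-tail cell | Sufficiently large |

The last row shows that log-concavity, although it gives uniqueness among interval partitions, does not by itself justify restricting attention to them.

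The proof of Theorem 2 gives no explicit value of $M_0$. We have not shown that its conclusions hold for every $M$, even for the normal distribution, nor that the optimum is unique when it has a two-tail cell.
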